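# The Independence Required by Hadamard Rotations for Maximum Inner Product Search

Claude

*Autonomous unpublished manuscript*

## Abstract

CEOs (Pham, 2020) answers maximum inner product search from a few extreme coordinates of a $D$-dimensional random projection of the query. Its fast version alternates random signs with Hadamard transforms, and Pham suggests generating the signs by universal hashing. We show that no constant degree of independence justifies this step. We consider $n=\mathrm{poly}(D)$ points, a constant number of selected coordinates and a constant margin.

Suppose that each of $L$ rounds takes its signs from an independent random polynomial of degree less than $k$, with $k\ge4$, over $\mathrm{GF}(D)$ written in a self-dual basis. Using Deligne's theorem, we show that with probability at least $1-L/D$ every entry of the rotation has magnitude at most $(k-2)^{L-1}/\sqrt D$. For constant $k$ and $L$, this yields instances on which CEOs ranks $n^{1-\epsilon}$ points ahead of the answer. With 7-wise independent rounds, the failure can persist for any number of rounds. Seven is sharp: for fixed $D$, products of i.i.d. 8-wise independent rounds converge to a uniform rotation, up to orientation.

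Finally, suppose only that all the signs together are $k$-wise independent, so that rounds may depend on each other. Under Pham's margin condition and for every fixed $L\ge3$, we prove that $k=\Theta(\log D)$ is necessary and sufficient.

## 1 Introduction

In maximum inner product search (MIPS), we index $n$ vectors so that, given a query $q$, we can quickly find the vector $x$ that maximizes $x^\top q$. Several practical methods rotate the query at random and keep only the positions of its extreme coordinates. They include cross-polytope hashing [4], CEOs [18] and Falconn++ [19].

A dense rotation is slow to apply, so these methods use a few rounds of random signs and Hadamard transforms. Pham [18] goes one step further and proposes to generate the signs with universal hash functions, so that the rotation occupies constant space. Limited independence is known to be enough for many statements about norms and moments. CEOs, however, relies on coordinates that are extreme among $D$ values. This raises the following question:

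*How much independence must the signs have for a Hadamard rotation to reproduce the extreme order statistics of a Gaussian projection, together with their concomitants?*

We first review the search method and the rotation.

### 1.1 Concomitants of extreme order statistics

Let $D=2^m$, and pad all vectors with zeros to dimension $D$. Given a random orthogonal matrix $\mathbf R$, the *signature* of $p$ is $z(p)=\sqrt D\,\mathbf Rp$.

Fix $s=2s_0$. For a unit query $q$, CEOs selects distinct coordinates $j_1,\dots,j_s$. The first $s_0$ carry the largest values of $z(q)$ and get the sign $\sigma_\ell=1$. The others carry the smallest values and get $\sigma_\ell=-1$. Ties are broken without looking at the data. The points are then ranked by the *score*
$$S(p)=\sum_{\ell=1}^s\sigma_\ell\,z_{j_\ell}(p).$$

The algorithms sCEOs and sCEOs-TA of [18] check the points of highest score. The algorithm coCEOs reads only the first entries of the $s$ lists sorted by $\sigma_\ell z_{j_\ell}$.

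Throughout, let
$$t=\sqrt{2\ln D}.$$
Under a Gaussian projection, the selected coordinates of the query are about $\pm t$. The matching coordinates of $p$, called concomitants, are about $\pm t\,p^\top q$ plus noise of standard deviation at most $\|p\|$. The method works because $t$ grows with $D$.

Write $p_\perp$ for the component of $p$ orthogonal to $q$. An instance with unique answer $x$ has *margin* $\alpha$ if every other point $y$ satisfies
$$(x-y)^\top q\ \ge\ \alpha\left(\|x_\perp\|+\|y_\perp\|\right).$$
The main theorem of [18] concerns Gaussian projections with $n=D^c$ and $s\alpha^2>2c$. It states that $x$ has the highest score with high probability.

We work in the same regime: $c>1$, $s$ and $\alpha>0$ are constants, $n=\lfloor D^c\rfloor$, and $D\to\infty$ unless stated otherwise. Instances are fixed before $\mathbf R$ is drawn.

### 1.2 Hadamard rotations with hashed signs

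Index the coordinates by $u\in\mathbb F_2^m$. Let $\chi_j(u)=(-1)^{j\cdot u}$ and $\mathbf H_{ju}=\chi_j(u)/\sqrt D$. The rotation with $L$ rounds is
$$\mathbf R=\mathbf H\mathbf D_L\cdots\mathbf H\mathbf D_1,$$
where the $\mathbf D_i$ are diagonal sign matrices. The usual choice is $L=3$ [4, 18].

Signs are *$k$-wise independent* if any $k$ of them are independent and uniform. The standard construction is *polynomial hashing* [21]. We identify $\mathbb F_2^m$ with $\mathrm{GF}(D)$ through a basis, draw a uniform polynomial $f$ of degree less than $k$, and take the sign at $u$ from the first bit of $f(u)$. Each round draws its own polynomial independently.

### 1.3 Our contribution

1. **Polynomial hashing can remove the extremes.** For $k\ge4$ and a self-dual basis, all entries of $\sqrt D\,\mathbf R$ have magnitude at most $(k-2)^{L-1}$, with probability at least $1-L/D$ (Theorem 1). If this bound is $o(\sqrt{\ln D})$, then CEOs fails on some instance of margin $\alpha$ with probability $1-o(1)$. For this family, three rounds therefore need $k=\Omega((\log D)^{1/4})$, and constant $k$ needs $\Omega(\log\log D)$ rounds.

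2. **Repetition always helps if and only if $k\ge8$.** For polynomial hashing with $k\le7$, in any basis and with any number of rounds, CEOs fails on some instance (Theorem 2). For fixed $D\ge8$, i.i.d. rounds from any 8-wise independent family converge to a uniform rotation, up to orientation (Theorem 3). We give no rate for this convergence.

3. **Logarithmic independence suffices.** Let $L\ge3$ and $s\alpha^2>c$. If the $LD$ signs are $k$-wise independent for a suitable $k=O(L\log D)$, then CEOs ranks the answer first with probability $1-D^{-\Omega(1)}$ (Theorem 4).

4. **This order is optimal for fixed $L$.** For every $L\ge3$, some $\Omega(\log D)$-wise independent distribution of the $LD$ signs makes CEOs rank the answer last on an instance of margin $\alpha$, with high probability (Theorem 5). In this example the last round depends on the earlier ones.

The negative results concern worst-case queries and particular distributions of signs. They do not conflict with the experiments in [18].

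## 2 Preliminaries

### 2.1 Exponential sums and orthogonal groups

Let $\mathbb F=\mathrm{GF}(D)$, let $\mathrm{Tr}:\mathbb F\to\mathbb F_2$ be the trace, and let $\psi(a)=(-1)^{\mathrm{Tr}\,a}$. Then $\psi(a^2)=\psi(a)$.

A basis $\beta_1,\dots,\beta_m$ is *self-dual* if $\mathrm{Tr}(\beta_i\beta_j)=\delta_{ij}$. Such a basis exists for every $m$ [20]. In it, $\chi_j(u)=\psi(ju)$.

**Lemma 1** (Deligne [7, Théorème 8.4]). *Let $P\in\mathbb F[u_1,\dots,u_N]$ have odd degree $\nu$. Suppose that the partial derivatives of its homogeneous part of degree $\nu$ have no common nonzero root over the algebraic closure. Then*
$$\Big|\sum_{u\in\mathbb F^N}\psi(P(u))\Big|\le(\nu-1)^N D^{N/2}.$$

The next lemma is the compact orthogonal case of Larsen's eighth moment conjecture. We use it only for Theorem 3.

**Lemma 2** (Guralnick and Tiep [8]). *Let $D\ge5$ and let $G$ be a closed subgroup of $O(D)$. If every tensor in $(\mathbb R^D)^{\otimes8}$ fixed by $G$ is fixed by $O(D)$, then $G$ contains $SO(D)$.*

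### 2.2 Sums of random signs

Let $Y=\sum_u a_u\xi_u$ with independent signs $\xi_u$, and let $V=\sum_u a_u^2$. Hoeffding's inequality gives $\Pr[|Y-\mathbf EY|\ge h]\le2e^{-h^2/(2V)}$. For uniform signs, Khintchine's inequality gives $\mathbf EY^{2r}\le(2r-1)!!\,V^r$.

The following correction lemma is due to O'Donnell and Zhao [16]. We include a short proof.

**Lemma 3.** *For a distribution on $\{\pm1\}^D$, let $M$ be the vector of moments $\mathbf E\prod_{u\in T}\xi_u$ with $1\le|T|\le k$. The distribution is within total variation distance $2e^k\|M\|$ of a $k$-wise independent one.*

*Proof.* Let $P$ be a multilinear polynomial of degree at most $k$, with no constant term and a unit coefficient vector. For uniform signs, hypercontractivity gives $\mathbf E|P|\ge e^{-k}$ [15, Theorem 9.22]. Since $\mathbf EP=0$, we get $\max P\ge e^{-k}/2$.

Hence the convex set of all moment vectors contains the ball of radius $e^{-k}/2$ about the origin. If $M\neq0$, mix in a distribution with moment vector $-e^{-k}M/(2\|M\|)$. Giving it the weight $\delta$ with $\delta/(1-\delta)=2e^k\|M\|$ cancels all the moments. ∎

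### 2.3 The last round

Let $\mathbf U=\mathbf H\mathbf D_{L-1}\cdots\mathbf H\mathbf D_1$, and let $\xi$ be the diagonal of $\mathbf D_L$. Then
$$z_j(p)=\sum_u\chi_j(u)\,(\mathbf Up)_u\,\xi_u. \tag{1}$$
Define the symmetric bilinear forms
$$\Gamma_a(p,p')=\sum_u\chi_a(u)(\mathbf Up)_u(\mathbf Up')_u.$$
They satisfy $\Gamma_0(p,p')=p^\top p'$ and $|\Gamma_a(p,p)|\le\|p\|^2$. We call $p$ *regular* for $\mathbf U$ if
$$\|\mathbf Up\|_\infty\le D^{-1/3}\|p\|\qquad\text{and}\qquad|\Gamma_a(p,p)|\le D^{-1/3}\|p\|^2\ \text{ for all }a\ne0.$$

**Lemma 4.** *If $L\ge3$ and the signs in $\mathbf U$ are fully independent, then a fixed $p$ is regular with probability $1-\exp(-D^{\Omega(1)})$.*

*Proof.* Let $\|p\|=1$ and write $\mathbf Up=\mathbf H\mathbf D_{L-1}v$. Both $v$ and $\mathbf Up$ are outputs of a round. As in [1], Hoeffding's inequality bounds all their coordinates by $D^{-2/5}$, except with probability $4D\exp(-D^{1/5}/2)$.

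Fix such a $v$, and let $\eta$ be the diagonal of $\mathbf D_{L-1}$. Conjugation by $\mathbf H$ turns multiplication by $\chi_a$ into translation by $a$, so
$$\Gamma_a(p,p)=\sum_u\eta_u\eta_{u+a}v_uv_{u+a}.$$
For $a\ne0$, the disjoint pairs $\{u,u+a\}$ give independent uniform signs. Their squared coefficients sum to at most $2D^{-4/5}$. Hence $|\Gamma_a(p,p)|>D^{-1/3}$ has probability at most $2\exp(-D^{2/15}/4)$. A union bound over $a$ completes the proof. ∎

## 3 Rotations without Extreme Order Statistics

### 3.1 Flat signatures

We first show that a query without extreme coordinates defeats CEOs, however large the constant margin is.

**Lemma 5.** *Suppose that a unit vector $q$ satisfies $\|z(q)\|_\infty\le B$ with probability $1-o(1)$, where $B=o(\sqrt{\ln D})$. Fix $0<\epsilon<1$. Then there is an instance in $\mathbb R^D$ with query $q$ and margin $\alpha$ in which, with probability $1-o(1)$, at least $n^{1-\epsilon}$ points score higher than the answer. The same holds simultaneously for each of the $s$ single-coordinate scores $\sigma_\ell z_{j_\ell}$.*

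*Proof.* Let $g_1,\dots,g_n$ be independent standard Gaussian vectors in $q^\perp$. The answer is $x=4\alpha\sqrt D\,q+g_1$, and the other points are $g_2,\dots,g_n$. With probability $1-o(1)$, all $\|g_i\|\le2\sqrt D$, and then the instance has margin $\alpha$.

Fix $\mathbf R$ with $\|z(q)\|_\infty\le B$. Each of the $s+1$ scores has the form $\sqrt D\,r^\top p$, where $r$ is a signed sum of between $1$ and $s$ distinct rows of $\mathbf R$. We have $|r^\top q|\le sB/\sqrt D$, and therefore $\|r_\perp\|\ge1/2$ for large $D$.

Divide the score by $\sqrt D\|r_\perp\|$. The points $g_2,\dots,g_n$ now get independent standard normal values. The answer gets a standard normal value plus at most $8\alpha sB=o(\sqrt{\ln n})$. With probability $1-o(1)$, the answer is below $\sqrt{\epsilon\ln n}$. The number of other points above this level is binomial with mean $n^{1-\epsilon/2-o(1)}$, so it exceeds $n^{1-\epsilon}$ with probability $1-o(1)$.

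Averaging over the $g_i$ gives one fixed instance. ∎

When the conclusion of Lemma 5 holds for every $\epsilon$, we say that *CEOs fails*. In that case sCEOs and sCEOs-TA miss the answer even after checking $n^{1-\epsilon}$ candidates. So does coCEOs with $s$ lists of that length.

### 3.2 Polynomial hashing with few rounds

Consider polynomial hashing in a self-dual basis, with $k\ge4$ and $L\ge2$. The first bit of $f(u)$ is $\mathrm{Tr}(\beta_1f(u))$, and $\beta_1f$ is again a uniform polynomial. We may therefore write the signs of round $i$ as $\psi(f_i(u))$.

Expanding the matrix product gives, for all $j,u_1\in\mathbb F$,
$$\sqrt D\,\mathbf R_{ju_1}=D^{-(L-1)/2}\sum_{u_2,\dots,u_L\in\mathbb F}\psi\Big(\sum_{i=1}^Lf_i(u_i)+\sum_{i=1}^{L-1}u_iu_{i+1}+u_Lj\Big). \tag{2}$$
Thus each entry of the whole rotation is a single exponential sum, to which the Hadamard transforms contribute only terms of degree at most two.

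Let $\nu\ge3$ be the largest odd integer below $k$. If $k-1$ is even, replace the leading term $au^{k-1}$ of each $f_i$ by $\sqrt a\,u^{(k-1)/2}$. This does not change $\psi(f_i(u))$. Since $(k-1)/2<\nu$, it does not change the coefficient $a_i$ of $u^\nu$ either.

With probability at least $1-L/D$, all of $a_2,\dots,a_L$ are nonzero. The polynomial in (2) then has degree $\nu$ in $u_2,\dots,u_L$, and its leading part is
$$a_2u_2^\nu+\dots+a_Lu_L^\nu,$$
whatever $j$ and $u_1$ are. The partial derivatives $a_iu_i^{\nu-1}$ vanish together only at the origin. Lemma 1 therefore bounds (2) by $(\nu-1)^{L-1}\le(k-2)^{L-1}$ in magnitude.

The signature of a standard basis vector is a column of $\sqrt D\,\mathbf R$. Applying Lemma 5 to it, we obtain our first result.

**Theorem 1.** *Use polynomial hashing in a self-dual basis, with $k\ge4$ and $L\ge2$. With probability at least $1-L/D$,*
$$\max_{j,u}|\mathbf R_{ju}|\le\frac{(k-2)^{L-1}}{\sqrt D}.$$
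*If $(k-2)^{L-1}=o(\sqrt{\ln D})$, then CEOs fails, and the query can be any standard basis vector.*

**Other queries:** The bound implies $\|z(q)\|_\infty\le(k-2)^{L-1}\|q\|_1$. The failure therefore extends to every unit query with a bounded number of nonzero coordinates.

**The choice of basis:** The independence of polynomial hashing does not depend on the basis, but identity (2) does. Theorem 1 makes no claim about other bases or about polynomials modulo a prime.

**Consequence for cross-polytope hashing:** This method hashes $p$ to the position and sign of the coordinate of $\mathbf Rp$ with the largest magnitude. In the setting of Theorem 1, assume $B=(k-2)^{L-1}=o(\sqrt{\ln D})$. Let $q$ be a standard basis vector and fix $0<\tau<1$. We claim that some unit $x$ with $x^\top q=\tau$ collides with $q$ with probability at most $D^{-1+o(1)}$, the rate for unrelated points.

To see this, take $x=\tau q+\sqrt{1-\tau^2}\,g_\perp/\|g_\perp\|$ for a standard Gaussian $g$. Then $\mathbf Rx$ is a positive multiple of $\mathbf Rg+\gamma z(q)$, where $\gamma=O(1)$ except with probability $e^{-\Omega(D)}$. Fix $\mathbf R$ satisfying the bound of Theorem 1, and let $j$ be the position chosen by $q$. A collision requires
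$$|(\mathbf Rg)_j|\ge\|\mathbf Rg\|_\infty-O(B).$$
For any fixed $0<\epsilon<1$, the right side exceeds $(1-\epsilon)t$ except with probability $\exp(-D^{\Omega(1)})$. The left side does so with probability at most $2D^{-(1-\epsilon)^2}$. The remaining matrices have probability at most $L/D=D^{-1+o(1)}$. Averaging over $g$ proves the claim.

### 3.3 Seven-wise independence with any number of rounds

For small $k$, the growth in $L$ disappears. Call a diagonal sign matrix *quadratic* if its entries are $(-1)^{Q(u)}$, where $Q$ has degree at most two in the bits of $u$.

Squaring in $\mathbb F$ is linear over $\mathbb F_2$, and every exponent up to 6 has at most two ones in binary. Hence polynomial hashing with $k\le7$ produces only quadratic matrices, in every basis. These matrices and $\mathbf H$ lie in the real Clifford group [14]. We verify the standard facts that we need about its invariant set of stabilizer vectors.

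Define $(\mathbf P_{a,b}v)_u=\chi_b(u)v_{u+a}$. Let $\Omega$ be the set of unit vectors $v$ such that
$$v^\top\mathbf P_{a,b}v\in\{0,1,-1\}\quad\text{for all }a,b\in\mathbb F_2^m.$$
It contains the standard basis vectors. It is finite, because the $\mathbf P_{a,b}$ span all matrices and so these values determine $vv^\top$.

We have $\mathbf H\mathbf P_{a,b}\mathbf H=\pm\mathbf P_{b,a}$. Conjugation by a quadratic matrix also permutes the matrices $\pm\mathbf P_{a,b}$, because $Q(u)+Q(u+a)$ is affine in $u$. Thus $\mathbf H$ and all quadratic matrices permute $\Omega$.

Next we show that each $v\in\Omega$ has constant magnitude on its support. The probability distribution $v_u^2$ has Fourier coefficients $v^\top\mathbf P_{0,b}v\in\{0,\pm1\}$. The nonzero ones correspond exactly to the characters that are constant on the support, and these form a subspace $W$. For $u_0$ in the support, Fourier inversion gives
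$$v_u^2=\frac1D\sum_{b\in W}\chi_b(u+u_0)\in\{0,|W|/D\}.$$
In particular, $\|v\|_\infty^2=\sum_uv_u^4$.

Let $v$ be uniform on $\Omega$, and let $\mathbf D$ be an independent quadratic matrix with 4-wise independent signs. Then $\mathbf H\mathbf Dv$ is uniform on $\Omega$, and each of its coordinates has fourth moment at most $3/D^2$. Hence $\mathbf E\|v\|_\infty^2\le3/D$.

Finally, if every round of $\mathbf R$ is quadratic and $v$ is independent of $\mathbf R$, then $\mathbf Rv$ is uniform on $\Omega$ too. Averaging over $v$ gives a fixed query with $\mathbf E\|z(q)\|_\infty^2\le3$. Markov's inequality lets us apply Lemma 5 with $B=(\ln D)^{1/4}$.

**Theorem 2.** *For every $L$ and every joint distribution of quadratic matrices $\mathbf D_1,\dots,\mathbf D_L$, there is a unit query with*
$$\mathbf E\,\|z(q)\|_\infty^2\le3.$$
*Consequently, CEOs fails under polynomial hashing with $k\le7$, in any basis and for any number of rounds $L=L(D)$.*

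### 3.4 Optimality of seven

Fix $D\ge8$, and draw the rounds i.i.d. from an 8-wise independent distribution. Let $G$ be the closed group generated by all $\mathbf D\mathbf D'$ and $\mathbf H\mathbf D\mathbf D'\mathbf H$, where $\mathbf D,\mathbf D'$ lie in the support. Let $G_0$ be the closed group generated by all diagonal sign matrices and their conjugates by $\mathbf H$.

We first check that $G_0=O(D)$. The group contains the reflections with normals $\mathbf e_u$ and $\mathbf H\mathbf e_j$. Their product is a planar rotation whose angle $\phi$ satisfies $2\cos\phi=4/D-2$. This is not an algebraic integer, so the rotation has infinite order. The Lie algebra of $G_0$ thus contains every $\mathbf e_u\wedge\mathbf H\mathbf e_j$. These span all skew-symmetric matrices, which proves the claim.

For independent draws $\mathbf D$ and $\mathbf D'$, the signs of $\mathbf D\mathbf D'$ are 8-wise independent. So $\mathbf E(\mathbf D\mathbf D')^{\otimes8}$ equals the corresponding average over all sign matrices. A tensor of order 8 fixed by $G$ is fixed by this average, and hence by every sign matrix. The same argument applies to the conjugates. The tensor is therefore fixed by $G_0=O(D)$, and Lemma 2 gives $G\supseteq SO(D)$.

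Let $\rho$ be an irreducible unitary representation of $O(D)$ that is nontrivial on $SO(D)$. Since $SO(D)$ is normal, it fixes no nonzero vector of $\rho$. We claim that
$$\|\mathbf E\rho(\mathbf H\mathbf D_2\mathbf H)\;\mathbf E\rho(\mathbf D_1)\|<1.$$
Otherwise, strict convexity gives unit vectors $v,v',v''$ with $\rho(\mathbf D)v=v'$ and $\rho(\mathbf H\mathbf D\mathbf H)v'=v''$ for every $\mathbf D$ in the support. All these matrices are involutions, so $v'$ is fixed by every generator of $G$. This is a contradiction.

It follows that $\mathbf E\rho(\mathbf R)\to0$ as $L\to\infty$. The Peter–Weyl theorem now gives the following.

**Theorem 3.** *Fix $D=2^m\ge8$ and draw the rounds i.i.d. from any 8-wise independent distribution. Let $\mathbf O$ be uniform on $SO(D)$ and independent of $\mathbf R$. For every continuous function $F$ on $O(D)$,*
$$\mathbf EF(\mathbf R)-\mathbf EF(\mathbf O\mathbf R)\to0\qquad\text{as }L\to\infty.$$

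## 4 MIPS with Logarithmic Independence

In this section $L\ge3$, and we assume only that the $LD$ signs together are $k$-wise independent. This includes the case of one independent $k$-wise independent hash function per round.

Each $z_j(p)$ has degree $L$ in the signs. Therefore all joint moments of the signatures of order at most $k/L$ are the same as under full independence.

### 4.1 An upper bound on all scores

**Lemma 6.** *Fix $\beta>1$ and a unit vector $p$. Suppose that $k\ge2Ls\beta^2\ln D$ and that $D$ is large. Except with probability $8D^{-s(\beta^2-1)}$, all tuples of distinct $j_1,\dots,j_s$ satisfy $\sum_\ell\sigma_\ell z_{j_\ell}(p)<s\beta t$.*

*Proof.* Fix a tuple, call the sum $Y$, and let $r=\lfloor s\beta^2\ln D\rfloor$. We may compute $\mathbf EY^{2r}$ under full independence. Given $\mathbf U$, equation (1) writes $Y$ as a sum of random signs with variance
$$V=\sum_{\ell,\ell'}\sigma_\ell\sigma_{\ell'}\Gamma_{j_\ell+j_{\ell'}}(p,p).$$
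We always have $V\le s^2$, and $V\le s+s^2D^{-1/3}$ when $p$ is regular. Since $r=O(\log D)$, Lemma 4 gives $\mathbf EV^r\le2s^r$.

Khintchine's inequality, Markov's inequality and $(2r-1)!!\le\sqrt2\,(2r/e)^r$ now give
$$\Pr[Y\ge s\beta t]\le2\sqrt2\Big(\frac{r}{e\,s\beta^2\ln D}\Big)^r\le8D^{-s\beta^2}.$$
There are at most $D^s$ tuples. ∎

### 4.2 Existence of the extremes

**Lemma 7.** *For every $0<\epsilon<1$ there is a constant $C$ with the following property. If $k\ge CL\ln D$ and $q$ is a unit vector, then with probability $1-D^{-\Omega(1)}$ at least $s_0$ coordinates of $z(q)$ exceed $(1-\epsilon)t$.*

*Proof.* We apply the second moment method to a smooth bump. Write $z_j=z_j(q)$, and set
$$\theta=(1-\epsilon/2)t,\qquad\lambda=8/\epsilon^2,\qquad g(z)=\exp\Big(\theta z-\frac{\theta^2}2-\frac\lambda2(z-\theta)^2\Big).$$
The maximum of $g$ is attained at $z_*=\theta(1+1/\lambda)$. It equals $D^{1-\delta}$, where
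$$1-\delta=(1-\epsilon/2)^2(1+1/\lambda)<1.$$
For $z\le(1-\epsilon)t$, we have $g(z)\le\exp(t^2/2-\lambda\epsilon^2t^2/8)=1/D$.

Let $\omega\sim N(0,\lambda)$ and $\zeta=\theta+i\omega$. The bump has two representations:
$$g(z)=D^{1-\delta}\,\mathbf E_\omega\,e^{i\omega(z-z_*)}, \tag{3}$$
$$g(z)=\mathbf E_\omega\,e^{\zeta z-\zeta^2/2-\omega^2/2}. \tag{4}$$
With $K=2\sqrt\lambda$, we have $\Pr[|\omega|>Kt]\le2D^{-4}$.

*Fully independent signs.* Fix $j\ne j'$ and a matrix $\mathbf U$ for which $q$ is regular. Let $\zeta'=\theta+i\omega'$ be an independent copy of $\zeta$. By (1),
$$\mathbf E_\xi\,e^{\zeta z_j+\zeta'z_{j'}}=\prod_u\cosh\big((\zeta\chi_j(u)+\zeta'\chi_{j'}(u))(\mathbf Uq)_u\big).$$
Suppose that $|\omega|,|\omega'|\le Kt$. We use $\ln\cosh a=a^2/2+O(|a|^4)$ for $|a|\le1$. The logarithm of the product is
$$\frac{\zeta^2+\zeta'^2}2+\zeta\zeta'\Gamma_{j+j'}(q,q)+O(t^4D^{-2/3})=\frac{\zeta^2+\zeta'^2}2+O(t^2D^{-1/3}).$$
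For arbitrary $\omega,\omega'$, the product has modulus at most $\exp(\theta^2(1+D^{-1/3}))$. The other factors from the two copies of (4) have total modulus $e^{-\theta^2}$. Large frequencies therefore contribute $O(D^{-4})$.

By Lemma 4 and the bound $g\le D$, matrices for which $q$ is not regular contribute a negligible amount. Put $\bar g=\mathbf Ee^{-\omega^2/2}=(1+\lambda)^{-1/2}$. The calculation above, and the same calculation for one coordinate, give
$$\mathbf Eg(z_j)=\bar g+O(t^2D^{-1/3}),\qquad\mathbf Eg(z_j)g(z_{j'})=\bar g^2+O(t^2D^{-1/3}). \tag{5}$$

*Limited independence.* Let $Y=\omega z_j+\omega'z_{j'}$ with $|\omega|,|\omega'|\le Kt$. Set $r=\lceil4e^2K^2\ln D\rceil$, and choose $C$ so that $k\ge2rL$. The moments of $Y$ up to order $2r$ are then those of the fully independent case.

The Taylor polynomial of $e^{iY}$ of degree $2r-1$ has error at most $Y^{2r}/(2r)!$. By Khintchine's inequality,
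$$\frac{\mathbf EY^{2r}}{(2r)!}\le\frac{(2K^2t^2)^r}{r!}\le e^{-r}\le D^{-4}.$$
So $\mathbf Ee^{iY}$ differs from its fully independent value by at most $2D^{-4}$. By (3), the expectations in (5) change by $O(D^{-2})$. Thus (5) remains valid.

*Counting.* From (5) and $g^2\le D^{1-\delta}g$, the sum $\sum_jg(z_j)$ has mean $(\bar g+o(1))D$ and variance $O(D^{2-\delta}+t^2D^{5/3})$. By Chebyshev's inequality it is at least $\bar gD/2$ with probability $1-D^{-\Omega(1)}$.

The coordinates that are at most $(1-\epsilon)t$ contribute at most 1 in total. Each other coordinate contributes at most $D^{1-\delta}$. Hence $\Omega(D^\delta)$ coordinates exceed $(1-\epsilon)t$. ∎

### 4.3 The search guarantee

Assume $s\alpha^2>c$. Choose $\epsilon>0$ so small that $\beta=(1-\epsilon)\sqrt{1+\alpha^2}$ satisfies $s(\beta^2-1)>c$. Lemma 7, applied to $q$ and $-q$, gives
$$S(q)\ge s(1-\epsilon)t \tag{6}$$
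with probability $1-D^{-\Omega(1)}$.

Let $x$ be the answer and let $y$ be another point. Write $x-y=\Delta q+v$ with $v\perp q$. The margin condition gives $\Delta>0$ and $\Delta\ge\alpha\|v\|$. If $v=0$, then (6) implies $S(x)>S(y)$. Otherwise define the unit vector
$$p_y=\frac{q-\alpha v/\|v\|}{\sqrt{1+\alpha^2}},$$
which does not depend on $\mathbf R$.

Suppose that (6) holds and $S(y)\ge S(x)$. By linearity, $-S(v)/\|v\|\ge\alpha S(q)$, and so
$$S(p_y)\ge\sqrt{1+\alpha^2}\,S(q)\ge s\beta t.$$
By Lemma 6, the probability that this happens for some $y$ is at most $8nD^{-s(\beta^2-1)}=D^{-\Omega(1)}$. We have proved the following.

**Theorem 4.** *Let $s\alpha^2>c$. There is a constant $C=C(c,s,\alpha)$ such that, if $L\ge3$ and the $LD$ signs are $k$-wise independent with $k\ge CL\ln D$, then on every instance of margin $\alpha$ the answer has the strictly highest score with probability $1-D^{-\Omega(1)}$.*

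**Complexity:** With three rounds, polynomial hashing stores the rotation in $O(\log^2D)$ bits.

**Comparison with Gaussian projections:** The hypothesis $s\alpha^2>c$ is weaker than the condition $s\alpha^2>2c$ of [18]. Our failure probability is polynomially small, but we do not claim the value $1/n$ stated there.

### 4.4 Optimality of logarithmic independence

For the lower bound, we plant false extremes whose concomitants point in the wrong direction. Moments of low order cannot detect them.

**The instance:** Take orthonormal vectors $q$ and $q'$. The answer is $x=\alpha q+q'$, and the other points are $-(i/n)x$ for $1\le i<n$. The margin is $\alpha$, and $x$ is ranked last whenever $S(x)<0$. Let
$$w=3q-3(1+\alpha)q',\qquad\text{so that}\qquad w^\top q=3,\quad w^\top x=-3.$$

**The signs:** Draw the first $L-1$ rounds with full independence. By Lemma 4, the vectors $w$, $w\pm q$ and $w\pm x$ are all regular except with negligible probability. If they are not, draw the last round uniformly. Otherwise, polarization gives
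$$\Gamma_a(w,q),\ \Gamma_a(w,x)=O(D^{-1/3})\qquad\text{for }a\ne0.$$

Fix such a $\mathbf U$. Choose a tuple $J=(j_1,\dots,j_s)$ of independent uniform coordinates. Given $J$, draw the signs $\xi_u$ independently with means
$$\mu_J(u)=t\,(\mathbf Uw)_u\sum_\ell\sigma_\ell\chi_{j_\ell}(u).$$
These means lie in $[-1,1]$ for large $D$, because $w$ is regular. We call the resulting law of $\xi$ the *planted distribution*.

**Error analysis:** The entries of $J$ are distinct with probability at least $1-s^2/D$. In that case, for $p\in\{q,x\}$, equation (1) gives
$$\mathbf E[z_j(p)\mid J]=t\sum_\ell\sigma_\ell\Gamma_{j+j_\ell}(w,p)=\begin{cases}\sigma_\ell\,t\,w^\top p+o(1)&\text{if }j=j_\ell,\\ o(1)&\text{if }j\notin J.\end{cases}$$

By Hoeffding's inequality, all $z_j(q)$ are within $1.4t$ of their means, except with probability $2D^{-0.96}$. Then $\sigma_\ell z_{j_\ell}(q)\ge1.6t-o(1)$, while every other coordinate has magnitude at most $1.4t+o(1)$. So CEOs selects exactly the planted coordinates, with the signs $\sigma_\ell$.

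The $s$ values $\sigma_\ell z_{j_\ell}(x)$ have mean $-3t+o(1)$. By Hoeffding's inequality they are all negative with probability $1-D^{-\Omega(1)}$. Hence $S(x)<0$ with that probability.

**Independence:** Let $M$ be the moment vector of the planted distribution, as in Lemma 3, and let $J'$ be an independent copy of $J$. A set of size $i$ gives $i!$ ordered tuples, and tuples with repetitions add only nonnegative terms. Therefore
$$\|M\|^2\le\sum_{i=1}^k\frac1{i!}\sum_{u_1,\dots,u_i}\big(\mathbf E\,\mu_J(u_1)\cdots\mu_J(u_i)\big)^2=\sum_{i=1}^k\frac{\mathbf E(\mu_J^\top\mu_{J'})^i}{i!}.$$
Here
$$\mu_J^\top\mu_{J'}=t^2\sum_{\ell,\ell'}\sigma_\ell\sigma_{\ell'}\Gamma_{j_\ell+j'_{\ell'}}(w,w).$$
With $A=2s^2\|w\|^2$, this has magnitude at most $A\ln D$. If $J$ and $J'$ share no entry, which happens with probability at least $1-s^2/D$, the magnitude is at most $AD^{-1/3}\ln D$.

Choose $0<\kappa\le1/10$ with $\kappa\ln(eA/\kappa)\le1/2$, and let $k=\lfloor\kappa\ln D\rfloor$. Then
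$$\sum_{i=1}^k\frac{(A\ln D)^i}{i!}\le(A/\kappa)^k\,e^{\kappa\ln D}\le\sqrt D.$$
Consequently, $\|M\|^2\le O(D^{-1/3}\ln D)+s^2D^{-1/2}$, and
$$2e^k\|M\|\le D^{1/10-1/6+o(1)}.$$

By Lemma 3, we can replace the planted distribution by an exactly $k$-wise independent one, changing every probability by $D^{-\Omega(1)}$. The last round is now $k$-wise independent for every outcome of the earlier rounds. Hence all $LD$ signs together are $k$-wise independent.

**Theorem 5.** *There is a constant $\kappa=\kappa(s,\alpha)>0$ such that the following holds for all large $D$ and all $L\ge3$. There are an instance of margin $\alpha$ and a $\lfloor\kappa\ln D\rfloor$-wise independent distribution of the $LD$ signs under which the answer has the lowest score of all $n$ points with probability $1-D^{-\Omega(1)}$.*

## 5 Related Work

Randomized Hadamard transforms were introduced for dimensionality reduction by Ailon and Chazelle [1]. Ailon and Liberty [2] combined repeated rounds with dual BCH codes. Andoni et al. [4] proposed three rounds for cross-polytope hashing on empirical grounds. Kennedy and Ward [12] proved guarantees, with reduced randomness, for a different construction that keeps a Gaussian step.

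Zilca and Mendelson [22] study how well two rounds approximate a uniform rotation, and Ben-Basat et al. [6] prove quantization guarantees for a few rounds. Kapralov, Potluru and Woodruff [11] show that a single subsampled round can miss extreme points of a data set. Our counterexamples exploit the limited independence of the signs, and they apply to three or more rounds. We know of no earlier lower bound on the independence that these rotations need for CEOs or cross-polytope hashing.

The closest results in spirit concern min-wise hashing, which also selects an extreme value. Indyk [9] showed that $O(\log(1/\epsilon))$-wise independence gives relative error $\epsilon$, and Pătraşcu and Thorup [17] proved this optimal. There, constant independence gives constant accuracy. Theorem 1 shows that this is no longer so once the hash values pass through Hadamard transforms.

Several of our tools come from other areas:

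- Polynomial phases are a classical source of sequences with flat spectra [3]. Our observation is that the entire product of rounds satisfies Deligne's hypothesis.
- The structure used in Section 3.3 is standard in the theory of Clifford groups [14].
- The result of Guralnick and Tiep has been used to show that finite groups in large dimension cannot be unitary 4-designs [5]. Section 3.4 adapts this idea to hashed signs.
- Passing from moments to Fourier transforms under limited independence, as in Lemma 7, follows Kane, Nelson and Woodruff [10].
- The bound on $\|M\|$ in Section 4.4 is a low-degree likelihood ratio calculation of the kind surveyed in [13].

## 6 Conclusions

Universality, or any constant degree of independence, does not guarantee that a three-round Hadamard rotation can replace the Gaussian projection in CEOs. When joint $k$-wise independence is the only assumption, the requirement in the regime of [18] is $k=\Theta(\log D)$ for every fixed $L\ge3$. When i.i.d. rounds may be repeated without limit, the threshold for convergence to a uniform rotation is exactly $k=8$.

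Two gaps remain for mutually independent rounds. For three rounds, our bounds place the required independence between $\Omega((\log D)^{1/4})$ and $O(\log D)$. For constant $k\ge8$, we have shown that $\Omega(\log\log D)$ rounds can be necessary, but we have no explicit bound on the number that suffices.
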